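# On the Size of the Accuracy Gap in Two-Party Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Goyal, Mironov, Pandey and Sahai proved that every non-trivial Boolean function loses accuracy when a differentially private (DP) computation is moved from a trusted server to two parties. Their bound is exact for AND. It does not depend on the length of the inputs, however, and it leaves open how large the loss is for a typical function.

We answer this question up to a constant factor in the *advantage*, which is twice the worst-case accuracy minus one. Let $0<\epsilon\le\epsilon_0$ for an arbitrary constant $\epsilon_0$, let $\theta=(e^\epsilon-1)/(e^\epsilon+1)$, and let

$$B=\theta^2\cdot\min\{1,(\theta^2n)^{-1/4}\}\cdot\Big(\frac{1+\theta^2}{2}\Big)^{n/2}.$$

We consider computationally unbounded semi-honest parties who use any number of rounds and produce a common output. With constants depending only on $\epsilon_0$, we prove the following.

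- For large $n$ and all but a doubly exponentially small fraction of the Boolean functions of two $n$-bit inputs, the best advantage of an $\epsilon$-DP protocol is $\Theta(B)$.
- Every Boolean function in which one input has $n$ bits has a two-message $\epsilon$-DP protocol with advantage $\Omega(B)$.
- An explicit function of an $n$-bit input and an $O(n)$-bit input has best advantage $\Theta(B+\delta)$ under $(\epsilon,\delta)$-DP, for every $\delta\in[0,1]$.

The main tool is a bound on the high-degree Fourier weight of the posterior distributions that a private protocol can produce.

## 1 Introduction

Differential privacy [DMNS06] limits the influence of any one record on what an observer sees. When the records are divided between two parties, each party is an observer of the other, and every message counts against the limit [BNO08, MMP+10]. The parties may therefore be unable to match the accuracy of a server that holds all of the data.

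Goyal, Mironov, Pandey and Sahai [GMPS13] showed that this happens for every Boolean function that depends on both inputs. They found the exact optimal accuracy of the AND and XOR gates, and proved that every such function contains one of these gates on adjacent inputs. Kairouz, Oh and Viswanath [KOV14] extended the exact analysis to all tasks in which each party holds one bit.

**Functions of long inputs.** The general bound of [GMPS13] uses only four entries of the truth table, so it is the same for one-bit inputs and for $n$-bit inputs. As a single bound for all non-trivial functions it cannot be lowered, since AND attains it. We show that for almost all functions it can be replaced by a bound that is exponentially small in $n$, and we identify that bound up to a constant factor.

### 1.1 Our Results

We work in the model of [GMPS13]. Alice holds $x$, Bob holds $y$, and the view of each party must be differentially private with respect to each bit of the other's input. The parties are semi-honest and computationally unbounded, and the output is determined by the transcript. A protocol has advantage $a$ if on every input it is correct with probability at least $(1+a)/2$. We write $\mathrm{Adv}_{\epsilon,\delta}(f)$ for the best advantage of an $(\epsilon,\delta)$-DP protocol for $f$, and omit $\delta$ when it is zero. Put

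$$\lambda=e^\epsilon,\qquad \theta=\frac{\lambda-1}{\lambda+1},\qquad \mu=\frac{1+\theta^2}{2}=\frac{1+\lambda^2}{(1+\lambda)^2}.$$

A trusted server achieves advantage $\theta$ for every function. In this notation, [GMPS13] shows that $\mathrm{Adv}_\epsilon(\mathrm{XOR})=\theta^2$, that $\mathrm{Adv}_\epsilon(\mathrm{AND})=\theta\mu$, and that $\mathrm{Adv}_\epsilon(f)\le\theta\mu$ for every non-trivial $f$.

Our bounds are stated in terms of

$$\rho=\theta\,\mu^{n/2}\min\{1,(\theta^2n)^{-1/4}\}\qquad\text{and}\qquad B=\theta\rho. \tag{1}$$

Throughout, $0<\epsilon\le\epsilon_0$ and constants depend only on $\epsilon_0$. Thus $\epsilon$ may tend to zero with $n$ at any rate. For fixed $\epsilon$, the quantity $B$ is of order $n^{-1/4}\mu^{n/2}$.

**Almost all functions.** For large $n$, all but an $\exp(-2^{\Omega(n)})$ fraction of the functions of two $n$-bit inputs satisfy $\mathrm{Adv}_\epsilon(f)=O(B)$ (Theorem 2). Such functions also lie close to every given function. If we flip each entry of an arbitrary truth table independently with a fixed probability $\eta\in(0,1/2]$, the result has advantage $O(B/\eta)$ with overwhelming probability.

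**A protocol for every function.** Every function in which Alice's input has $n$ bits has a two-message $\epsilon$-DP protocol with advantage $\Omega(B)$, whatever the length of Bob's input (Theorem 3). The protocol is not computationally efficient.

Together these give our main result: *for bounded $\epsilon$ and large $n$, almost every Boolean function of two $n$-bit inputs has $\mathrm{Adv}_\epsilon(f)=\Theta(B)$, and no such function has an advantage of smaller order.* In particular, for almost all functions, unlimited interaction improves on two messages by at most a constant factor.

**An explicit function, and approximate privacy.** Encode Alice's $n$ bits with a suitable error-correcting code, and take the inner product modulo 2 with Bob's $O(n)$ bits. This polynomial-time function has $\mathrm{Adv}_{\epsilon,\delta}=\Theta(B+\delta)$ for all $n$ and all $\delta\in[0,1]$ (Theorems 1 and 5). Again this is the smallest possible order when one input has $n$ bits. Our upper bound for random functions is proved only for $\delta=0$.

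**The plain inner product.** For $\epsilon\le\ln(1+\sqrt2)$, the inner product modulo 2 of two $n$-bit strings has advantage between $\Omega(\epsilon^2/n^2)\cdot(\sqrt2\mu)^n$ and $(\sqrt2\mu)^n$ (Theorem 4). Since $\sqrt2\mu>\sqrt\mu$, for fixed $\epsilon$ in this range its advantage is exponentially larger than that of a typical function.

### 1.2 Our Techniques

As in [MMP+10, GMPS13], we condition on a transcript. Uniform inputs then become independent, and each has a distribution whose probabilities change by a factor of at most $\lambda$ along an edge of the cube. We call such distributions *smooth*. Their collision probability is at most $\mu^n$, with equality for randomized response. This accounts for the factor $\mu^{n/2}$.

The other factors come from correctness on *every* input. This requirement lets us reweight the truth table, provided that no sign changes. We choose weights that remove its low-degree Fourier components, so that only the high-degree part of a posterior can contribute to the advantage.

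We bound that part by combining two facts about the Fourier weight of a smooth distribution. Let $\alpha=\theta^2/(1+\theta^2)$. First, the average degree is at most $\alpha n$. Second, the weight below degree $\alpha n$ obeys a binomial tail bound. Weight far above $\alpha n$ must be balanced by weight below it, and the latter lies essentially within distance $\sqrt{\alpha n}$. For fixed $\epsilon$ this saves a factor $n^{-1/2}$ in weight, and hence $n^{-1/4}$ in norm.

The protocol builds a posterior with as much high-degree weight as this argument allows. Alice runs randomized response with a noise distribution that has been flattened on about $1/\epsilon$ consecutive Hamming weights. On the flat part she has privacy budget to spare, and she uses it to send a noisy random hash bit of her input.

**Related Work.** Smooth distributions are the strong Santha–Vazirani sources of Reingold, Vadhan and Wigderson [RVW04]. McGregor et al. [MMP+10] connected them to two-party privacy. Combining that connection with the min-entropy analysis of random functions in [CG88] gives an advantage of $O(\sqrt n\,((1+\theta)/2)^{n/2})$ for almost all $f$. In the other direction, sending one noisy random hash bit gives $\Omega(\theta^22^{-n/2})$. This is a familiar device in local privacy (see, e.g., [BS15]), and our protocol builds on it. The true base $\mu$ lies strictly between $1/2$ and $(1+\theta)/2$, so for fixed $\epsilon$ both estimates are off by exponential factors. We know of no earlier tight bound for typical or hardest functions.

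Several other steps have precedents. Gavinsky and Pudlák [GP20] condense strong Santha–Vazirani sources using Hamming-code syndromes, and the code in our explicit function plays a similar role. Our Fourier bound is analogous to the $O(\sqrt n)$ bound on the average degree of a monotone function [BT96]. O'Donnell and Servedio [OS08] used the fact that removing a small part of the spectrum of a random function preserves its signs. The Gaussian comparison in Section 3.4 is the usual proof of Chevet's inequality (see [Ver18]). The constant $\sqrt2\mu$ in Theorem 4 is the quantum value of a biased CHSH game [LLP10].

A separate line of work strengthens the computational theorem of [GMPS13], by deriving oblivious transfer from sufficiently accurate protocols [GKM+16, HMSS19, HMS+25]. Quantum protocols are studied in [AK26]. Our results concern classical protocols with information-theoretic privacy.

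## 2 Notation and Definitions

**Standard notation.** The string $x^i$ is $x$ with bit $i$ flipped, $|x|$ is the Hamming weight, and $t_+=\max\{t,0\}$. Strings in $\{0,1\}^n$ are identified with subsets of $[n]$. For a function $p$ on a cube, $\mathbb Ep$ is its uniform average and $\|p\|=(\mathbb Ep^2)^{1/2}$. The unnormalized Euclidean norm of a vector or matrix is $|\cdot|_2$.

The parameters $\lambda,\theta,\mu,\rho,B$ are as in Section 1.1, and $\alpha=\theta^2/(1+\theta^2)<1/2$. Let $\alpha_0$ be the value of $\alpha$ at $\epsilon_0$, and fix

$$\beta=(\alpha_0+1/2)/2.$$

Then $\beta<1/2$, and the quantities $\beta-\alpha$, $1-\theta$ and $1-\mu$ are bounded below by positive constants. The letters $c,C$ denote positive constants that depend only on $\epsilon_0$ and may change from line to line.

**Fourier analysis.** Let $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$ and $\hat p(S)=\mathbb E[p\chi_S]$. Define

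$$A_ip(x)=\tfrac12\big(p(x)+p(x^i)\big),\qquad D_ip(x)=\tfrac12\big(p(x)-p(x^i)\big).$$

These operators keep the Fourier terms with $i\notin S$ and with $i\in S$, respectively. For $r\in[0,1]$, the operator $T_{i,r}$ multiplies $\chi_S$ by $r^{|S\setminus\{i\}|}$. It averages over independent flips, with probability $(1-r)/2$, of the coordinates other than $i$. It therefore preserves pointwise inequalities. We also put

$$N_p(r)=\sum_Sr^{|S|}\hat p(S)^2,\qquad H(p)=2^{-n}\sum_{|S|\ge\beta n}\hat p(S)^2 .$$

**Interactive setting.** The inputs are $x\in\{0,1\}^n$ and $y\in\{0,1\}^m$. A party's view consists of its input, its coins and the transcript. Outputs are written as signs, and $F=(-1)^f$.

**Definition 1 (Two-party privacy)** *A protocol is $(\epsilon,\delta)$-DP if, for all $x,y,i$ and every set $\mathcal V$ of views of Bob,*
$$\Pr[\mathcal V\mid x,y]\le\lambda\Pr[\mathcal V\mid x^i,y]+\delta,$$
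*and the symmetric condition holds for the views of Alice. It is $\epsilon$-DP if this holds with $\delta=0$.*

**Definition 2 (Advantage)** *The advantage of a protocol for $f$ is $\min_{x,y}F(x,y)\,\mathbb E[\mathrm{out}\mid x,y]$, where $\mathrm{out}\in\{\pm1\}$ is a function of the transcript. Its supremum over all $(\epsilon,\delta)$-DP protocols is $\mathrm{Adv}_{\epsilon,\delta}(f)$.*

Besides Hoeffding's inequality, we use three known results.

**Fact 1 ([NN93])** *For every constant $\beta<1/2$, one can construct in time $\mathrm{poly}(k)$ a $k\times m$ matrix $M$ over $\mathbb F_2$, with $m=O(k)$, such that $|u^TM|\ge\beta m$ for all $u\ne0$.*

**Fact 2 (Sudakov–Fernique; see [Ver18])** *If two centered Gaussian processes satisfy $\mathbb E(X_s-X_t)^2\le\mathbb E(Y_s-Y_t)^2$ for all $s,t$, then $\mathbb E\sup_tX_t\le\mathbb E\sup_tY_t$.*

**Fact 3 ([Led96])** *If $W$ has independent coordinates in $[-1,1]$, and $Z$ is convex and $\ell$-Lipschitz for $|\cdot|_2$, then $\Pr[Z(W)\ge\mathbb EZ(W)+t]\le\exp(-t^2/(8\ell^2))$ for all $t>0$.*

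## 3 Spectral Analysis of Two-Party Differential Privacy

Section 3.1 reduces upper bounds on the advantage to statements about pairs of smooth densities, and Section 3.2 bounds the high-degree weight of such a density. We apply these results to an explicit function and to random functions in Sections 3.3 and 3.4. The matching protocol is in Section 3.5, and the plain inner product is treated in Section 3.6.

### 3.1 Transcripts and smooth densities

**Definition 3 (Smooth density)** *A density is a function $p\colon\{0,1\}^n\to[0,\infty)$ with $\mathbb Ep=1$. For any nonnegative $p$, define its violations by*
$$v_i^p(x)=\big(p(x)-\lambda p(x^i)\big)_+,\qquad v^p=\frac1n\sum_iv_i^p,\qquad\nu(p)=\mathbb Ev^p .$$
*We call $p$ smooth if $\nu(p)=0$.*

The functional $\nu$ is convex and invariant under translations of the cube. On densities it is at most 1.

**Definition 4 (Witness)** *A real matrix $G$ is a witness for $f$ if $G(x,y)F(x,y)\ge0$ for all $x,y$. We write $G[p,q]=\mathbb E_{x,y}[G(x,y)p(x)q(y)]$.*

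The next lemma is a dual form of the protocol-compatibility condition of [GMPS13].

**Lemma 1** *Suppose an $(\epsilon,\delta)$-DP protocol has advantage $a$ for $f$. Then there are positive weights $w_\tau$ summing to 1 and densities $p_\tau,q_\tau$ such that $\sum_\tau w_\tau\nu(p_\tau)\le\delta$, $\sum_\tau w_\tau\nu(q_\tau)\le\delta$, and every witness $G$ satisfies*
$$a\cdot\mathbb E|G|\le\sum_\tau w_\tau\,\big|G[p_\tau,q_\tau]\big| .$$
*In particular, if $\delta=0$ then all of these densities are smooth.*

**Proof:** The probability of a transcript $\tau$ is a function of $x$ times a function of $y$. Discard the transcripts that never occur, and normalize the two factors to obtain $\Pr[\tau\mid x,y]=w_\tau p_\tau(x)q_\tau(y)$. Summing over $\tau$ and averaging over $x,y$ gives $\sum_\tau w_\tau=1$.

Fix $x,y,i$, and apply Definition 1 to the set of transcripts with $p_\tau(x)>\lambda p_\tau(x^i)$. This gives $\sum_\tau w_\tau q_\tau(y)v_i^{p_\tau}(x)\le\delta$. Averaging over $x,y,i$ proves the claim for $p_\tau$. The claim for $q_\tau$ is symmetric.

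Finally, let $O(x,y)=\sum_\tau\mathrm{out}(\tau)w_\tau p_\tau(x)q_\tau(y)$ be the expected output. Then $GO=|G|FO\ge a|G|$ pointwise. Average over $x,y$ and use the triangle inequality. ∎

### 3.2 The high-degree weight of a smooth density

We first bound the average degree. The violation terms will be needed only in Section 4.

**Lemma 2** *Every nonnegative $p$ on $\{0,1\}^n$ satisfies*
$$|D_ip|\le\theta A_ip+A_iv_i^p\quad\text{pointwise}, \tag{2}$$
$$\sum_S\Big(\frac{|S|}n-\alpha\Big)\hat p(S)^2\le\mathbb E[p\,v^p]. \tag{3}$$

**Proof:** Consider an edge $\{x,x^i\}$, and write $p(x)=s+d$ and $p(x^i)=s-d$, with $d\ge0$. Then $v_i^p(x^i)=0$ and $p(x)-\lambda p(x^i)=(\lambda+1)(d-\theta s)$. Hence $d-\theta s\le v_i^p(x)/2$, which is (2).

Since $0\le d+\theta s\le p(x)$, we also have $d^2-\theta^2s^2\le p(x)v_i^p(x)/2$. Averaging over the edges in direction $i$ gives $\|D_ip\|^2-\theta^2\|A_ip\|^2\le\mathbb E[p\,v_i^p]$. By Parseval, the left sides sum over $i$ to
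$$\sum_S\big(|S|-\theta^2(n-|S|)\big)\hat p(S)^2=n(1+\theta^2)\sum_S\Big(\frac{|S|}n-\alpha\Big)\hat p(S)^2 .$$
The right sides sum to $n\,\mathbb E[p\,v^p]\ge0$, and (3) follows. ∎

**Lemma 3** *If $p$ is a smooth density, then $N_p(r)\le(1+r\theta^2)^n$ for all $r\in[0,1]$.*

**Proof:** Let $T=T_{i,\sqrt r}$. By (2), we have $|TD_ip|\le\theta\,TA_ip$ pointwise. Taking squared norms,
$$\sum_{S\ni i}r^{|S|-1}\hat p(S)^2\le\theta^2\sum_{S\not\ni i}r^{|S|}\hat p(S)^2 .$$
Summing over $i$ gives $N_p'\le\theta^2(nN_p-rN_p')$, that is, $(1+r\theta^2)N_p'\le n\theta^2N_p$. So $N_p(r)/(1+r\theta^2)^n$ is nonincreasing. It equals 1 at $r=0$. ∎

The following lemma is the source of the factor $n^{-1/4}$.

**Lemma 4** *Let $p$ be a density such that $N_p(r)\le2^n\Lambda(1-\alpha+\alpha r)^n$ for all $r\in[0,1]$. Then*
$$(\beta-\alpha)H(p)\le\Lambda\min\{\theta^2,\theta/\sqrt n\}+2^{-n}\,\mathbb E[p\,v^p].$$
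*In particular, every smooth density satisfies $H(p)\le\rho^2/(\beta-\alpha)$.*

**Proof:** Let $L=\sum_S(\alpha-|S|/n)_+\,\hat p(S)^2$. By (3),
$$(\beta-\alpha)2^nH(p)\le\sum_S\Big(\frac{|S|}n-\alpha\Big)_+\hat p(S)^2\le L+\mathbb E[p\,v^p].$$

We bound $L$ in two ways. First, $L\le\alpha N_p(1)\le\alpha2^n\Lambda$. Second, for $t>0$ and all real $u$ we have $u_+\le e^{tu-1}/t$. Therefore
$$nL\le\frac{e^{t\alpha n-1}}tN_p(e^{-t})\le\frac{2^n\Lambda}t\exp\big(\alpha n(t-1+e^{-t})-1\big)\le\frac{2^n\Lambda}t\exp\Big(\frac{\alpha nt^2}2-1\Big).$$
Taking $t=(\alpha n)^{-1/2}$ gives $L\le2^n\Lambda\sqrt{\alpha/n}$. The first claim follows because $\alpha\le\theta^2$.

For a smooth density, Lemma 3 allows $\Lambda=\mu^n$, since $1+r\theta^2=2\mu(1-\alpha+\alpha r)$. By (1), $\mu^n\min\{\theta^2,\theta/\sqrt n\}=\rho^2$. ∎

### 3.3 Analysis of the coded inner product

**Definition 5 (Coded inner product)** *Let $M$ be the $(n+1)\times m$ matrix of Fact 1, so that $m=O(n)$. For $x\in\{0,1\}^n$ and $y\in\{0,1\}^m$, define $\mathrm{CIP}_n(x,y)=(1,x)^TMy\bmod2$.*

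This function depends on $\epsilon_0$ but not on $\epsilon$.

**Theorem 1** *For all $n\ge1$ and $0<\epsilon\le\epsilon_0$, we have $\mathrm{Adv}_\epsilon(\mathrm{CIP}_n)\le2B/(\beta-\alpha)$.*

**Proof:** Write $My=(z_0,z)$ with $z\in\{0,1\}^n$. The matrix $M$ has full row rank, so $(z_0,z)$ is uniform when $y$ is. Use the witness
$$G(x,y)=F(x,y)\cdot\mathbf 1[\,|z|\ge\beta n\,].$$
Since $\beta<1/2$, we have $\mathbb E|G|\ge1/2$.

Let $p,q$ be any densities, and put
$$g(y)=\mathbb E_x[G(x,y)p(x)]=(-1)^{z_0}\,\hat p(z)\,\mathbf 1[\,|z|\ge\beta n\,].$$
Let $h$ be the average of the translates of $q$ by the elements of $\ker M$. The function $g$ is invariant under these translations. Hence
$$G[p,q]=\mathbb E[gh],\quad\mathbb Eg=0,\quad\|g\|^2=H(p),\quad|g|\le1,\quad\nu(h)\le\nu(q). \tag{4}$$

Now let $k$ be any nonnegative function with $\mathbb Ek\le1$ that is invariant under $\ker M$. Its Fourier support lies in the row space of $M$, where every nonzero vector has weight at least $\beta m$. Applying (3) in dimension $m$ gives
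$$(\beta-\alpha)\operatorname{Var}(k)\le\alpha(\mathbb Ek)^2+\mathbb E[k\,v^k]\le\theta^2+\mathbb E[k\,v^k]. \tag{5}$$

If $p$ and $q$ are smooth, then so is $h$. By Cauchy–Schwarz, Lemma 4 and (5),
$$|G[p,q]|\le\sqrt{H(p)\operatorname{Var}(h)}\le\frac{\rho\theta}{\beta-\alpha}.$$
Lemma 1 completes the proof. ∎

### 3.4 Analysis of random functionalities

**Theorem 2** *Fix $\eta\in(0,1/2]$. Let $n$ be sufficiently large in terms of $\epsilon_0$ and $\eta$, and let $0<\epsilon\le\epsilon_0$. Choose the values of $f\colon\{0,1\}^n\times\{0,1\}^n\to\{0,1\}$ independently, each equal to 1 with some probability in $[\eta,1-\eta]$. Then with probability at least $1-\exp(-2^{cn})$,*
$$\mathrm{Adv}_\epsilon(f)\le CB/\eta .$$

The case $\eta=1/2$ is a uniformly random function.

**Proof:** We construct a witness, and then bound its value on all pairs of smooth densities at once.

**The witness.** Let $W(x,y)$ be $\eta F(x,y)$ divided by the probability of the value that $f(x,y)$ took. The entries of $W$ are independent and have mean zero. They satisfy $\eta\le WF\le1$.

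Let $Q$ be the matrix of the orthogonal projection onto the span of $\{\chi_S:|S|\ge\beta n\}$, and set $G=QWQ$. Each diagonal entry of $Q$ equals $1-\kappa$, where
$$\kappa=2^{-n}\,\#\{S:|S|<\beta n\}\le e^{-2(1/2-\beta)^2n}.$$
The map $W\mapsto W-QWQ$ is an orthogonal projection on the space of matrices, with diagonal entries $1-(1-\kappa)^2\le2\kappa$. So each entry of $W-G$ is a linear combination of the entries of $W$ whose squared coefficients sum to at most $2\kappa$. By Hoeffding's inequality and a union bound,
$$G(x,y)F(x,y)\ge\eta/2\quad\text{for all }x,y, \tag{6}$$
except with probability $2\cdot4^n\exp(-\eta^2/(16\kappa))$.

Define
$$V=\{\pm2^{-n}Qp:\ p\text{ a smooth density}\},\qquad Z(W)=\sup_{a,b\in V}a^TWb .$$
We have $G[p,q]=(2^{-n}Qp)^TW(2^{-n}Qq)$. Thus, whenever (6) holds, Lemma 1 gives $\mathrm{Adv}_\epsilon(f)\le2Z(W)/\eta$.

**The radius and width of $V$.** Since $|2^{-n}Qp|_2^2=H(p)$, Lemma 4 shows that all vectors in $V$ have length at most $R=\rho/\sqrt{\beta-\alpha}$.

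Let $\gamma$ be a standard Gaussian vector indexed by the cube, and let $\omega=\mathbb E\sup_{a\in V}\gamma^Ta$. The operator $D=\frac1n\sum_iD_i$ multiplies $\chi_S$ by $|S|/n$. Hence $|Qu|_2\le|Du|_2/\beta$ for every $u$, and Fact 2 gives
$$\omega\le\frac1\beta\,\mathbb E_\gamma\sup_{p\text{ smooth}}\big|\mathbb E_x[\gamma(x)Dp(x)]\big| .$$
Smoothness implies $|Dp(x)|\le\frac{\lambda-1}2p(x)$ and $p(x)\le\frac\lambda n\sum_ip(x^i)$. After substituting $x^i$ for $x$ in the $i$th term, we obtain
$$\big|\mathbb E_x[\gamma(x)Dp(x)]\big|\le\frac{\lambda(\lambda-1)}{2n}\,\mathbb E_x\Big[p(x)\sum_i|\gamma(x^i)|\Big]\le\frac{\lambda(\lambda-1)}{2n}\,Y,$$
where $Y=\max_x\sum_i|\gamma(x^i)|$. By Jensen's inequality, $e^{\mathbb EY}\le\mathbb Ee^Y\le2^n(2\sqrt e)^n$, so $\mathbb EY\le2n$. Therefore
$$\omega\le\lambda(\lambda-1)/\beta\le C\theta .$$

**The expectation of $Z$.** The expectation of a convex function does not decrease when a mean-zero variable in $[-1,1]$ is replaced by a uniform sign. By Jensen's inequality, it also does not decrease when a uniform sign is replaced by $\sqrt{\pi/2}$ times a standard Gaussian. Applying this entry by entry gives $\mathbb EZ(W)\le\sqrt{\pi/2}\,\mathbb EZ(\Gamma)$, where $\Gamma$ is a standard Gaussian matrix.

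For $a,b,a',b'\in V$,
$$|ab^T-a'b'^T|_2^2\le2R^2\big(|a-a'|_2^2+|b-b'|_2^2\big).$$
So Fact 2 compares the process $a^T\Gamma b$ with $\sqrt2R(\gamma^Ta+\gamma'^Tb)$, where $\gamma'$ is an independent copy of $\gamma$. We conclude that
$$\mathbb EZ(W)\le2\sqrt\pi\,R\,\omega\le CB .$$

**Concentration.** The function $Z$ is convex and $R^2$-Lipschitz. By Fact 3, we have $Z(W)\le\mathbb EZ(W)+\theta R\le CB$ except with probability
$$\exp\big(-\theta^2/(8R^2)\big)\le\exp\big(-(\beta-\alpha)\mu^{-n}/8\big).$$
Here we used $\rho^2\le\theta^2\mu^n$. For large $n$, this probability and the failure probability of (6) sum to at most $\exp(-2^{cn})$. ∎

### 3.5 A matching protocol for every functionality

**Theorem 3** *For all $n,m\ge1$ and $\epsilon>0$, every $f\colon\{0,1\}^n\times\{0,1\}^m\to\{0,1\}$ has a two-message $\epsilon$-DP protocol with advantage at least $B/(4e\lambda^2\sqrt{2+\epsilon})$.*

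**Proof:** We begin by choosing Alice's noise.

**The noise.** Let $P(z)=\lambda^{-|z|}/(1+1/\lambda)^n$ be the noise distribution of randomized response. Then $\sum_zP(z)^2=\mu^n$, and under the distribution $P^2/\mu^n$ the bits of $z$ are independent. By Chebyshev's inequality, $|z|$ is then within $\sqrt n$ of its mean with probability at least $3/4$.

Let $\ell=\lceil1/\epsilon\rceil$. This range of weights contains at most $3\sqrt n$ integers, so it is covered by at most $4\max\{1,\sqrt n/\ell\}$ blocks of $\ell$ consecutive integers. Hence there is a block $I$ such that $U=\{z:|z|\in I\}$ satisfies
$$\sum_{z\in U}P(z)^2\ge\tfrac3{16}\,\mu^n\min\{1,\ell/\sqrt n\}. \tag{7}$$

Put $\varphi(0)=0$. Let $\varphi(j+1)-\varphi(j)$ be 0 if $j$ or $j+1$ lies in $I$, and 1 otherwise. Let $\tilde P(z)$ be the probability distribution proportional to $\lambda^{-\varphi(|z|)}$. Since $j-\ell-1\le\varphi(j)\le j$,
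$$\tilde P(z)\ge\lambda^{-\ell-1}P(z)\ge P(z)/(e\lambda^2). \tag{8}$$
Moreover, $\tilde P$ takes a single value $P_0$ on $U$.

**The protocol.**

1. Alice draws $z\sim\tilde P$ and a uniformly random function $s\colon\{0,1\}^n\to\{\pm1\}$. She draws a sign $\sigma$ whose mean is $\theta s(x)$ if $z\in U$, and 0 otherwise. She sends $s$, $\tilde x=x\oplus z$ and $\sigma$.
2. Bob computes
$$b=\operatorname{sgn}\sum_{x'\in\tilde x\oplus U}s(x')F(x',y),$$
where $\operatorname{sgn}0=0$. He sends a random sign with mean $\theta\sigma b$. This sign is the output.

**Privacy.** The function $s$ is independent of $x$. Given $s$, the probability of $(\tilde x,\sigma)$ is
$$\tilde P(x\oplus\tilde x)\cdot\tfrac12\big(1+\theta\sigma s(x)\mathbf 1[x\oplus\tilde x\in U]\big).$$
Compare two adjacent inputs. If the noise $x\oplus\tilde x$ lies in $U$ for at least one of them, the first factor is unchanged, and the second changes by a factor of at most $(1+\theta)/(1-\theta)=\lambda$. Otherwise the second factor is unchanged, and the first changes by a factor of at most $\lambda$. Bob's view is generated from this message, $y$ and his own coins, so it is $\epsilon$-DP.

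Given Alice's input and coins, each value of Bob's reply has probability in $[\frac{1-\theta}2,\frac{1+\theta}2]$ for every $y$. So Alice's view is also $\epsilon$-DP.

**Advantage.** Fix $x,y$. Noise outside $U$ contributes zero to the expected output, because $\sigma$ is then an independent uniform sign.

Fix $z\in U$, and let $k=|U|$. The values $s(x')F(x',y)$ for $x'\in\tilde x\oplus U$ are $k$ independent uniform signs, and one of them is $s(x)F(x,y)$. Let $X$ be their sum. By symmetry among the $k$ terms,
$$\mathbb E[s(x)F(x,y)\,b]=\mathbb E|X|/k .$$
Hölder's inequality gives $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}\ge\sqrt{k/3}$. Summing over $z\in U$ and using (7) and (8), the advantage is at least
$$\theta^2P_0\sqrt{k/3}=\theta^2\Big(\frac13\sum_{z\in U}\tilde P(z)^2\Big)^{1/2}\ge\frac{\theta^2\mu^{n/2}}{4e\lambda^2}\min\{1,\ell/\sqrt n\}^{1/2}.$$
Finally, $\epsilon/\theta=\epsilon\coth(\epsilon/2)\le2+\epsilon$, so $\ell\ge1/((2+\epsilon)\theta)$. The claimed bound follows from (1). ∎

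Theorems 2 and 3 give the main result.

**Corollary 1** *Let $n$ be sufficiently large in terms of $\epsilon_0$, and let $0<\epsilon\le\epsilon_0$. All but an $\exp(-2^{cn})$ fraction of the Boolean functions of two $n$-bit inputs satisfy $cB\le\mathrm{Adv}_\epsilon(f)\le CB$. The lower bound holds for all of them.*

### 3.6 Analysis of the plain inner product

Let $\mathrm{IP}_n(x,y)=\langle x,y\rangle\bmod2$ for $x,y\in\{0,1\}^n$.

**Theorem 4** *For all $n\ge1$ and $0<\epsilon\le\ln(1+\sqrt2)$,*
$$\Omega(\epsilon^2/n^2)\cdot(\sqrt2\mu)^n\le\mathrm{Adv}_\epsilon(\mathrm{IP}_n)\le(\sqrt2\mu)^n .$$

**Proof:** For the upper bound, apply Lemma 1 with $G=F$. For smooth densities $p,q$, Lemma 3 at $r=1$ gives
$$|F[p,q]|=\big|\mathbb E_y[\hat p(y)q(y)]\big|\le2^{-n/2}\|p\|\,\|q\|\le2^{-n/2}(1+\theta^2)^n=(\sqrt2\mu)^n .$$

For the lower bound, let $\epsilon_2=\epsilon/(2n)$ and $\epsilon_1=\epsilon-\epsilon_2$. We use subscripts for the corresponding values of $\lambda,\theta,\mu$. Put $a=\lambda_1/(1+\lambda_1)$ and $b=1-a$, so that $a^2+b^2=\mu_1$. Let $z,z'\in\{0,1\}^n$ have independent bits, each equal to 1 with probability $b$.

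Since $\lambda_1\le1+\sqrt2$, there is an angle $\phi$ with
$$\cos\phi=\frac{a^2-b^2}{2ab}=\frac{\lambda_1-1/\lambda_1}2 .$$
Let $\zeta=a^2+2ab\,e^{\mathrm i\phi}-b^2e^{2\mathrm i\phi}$. Then $\mathbb E[(-1)^{\langle z,z'\rangle}e^{\mathrm i\phi(|z|+|z'|)}]=\zeta^n$, and
$$|\zeta|^2=\big((a^2-b^2)\cos\phi+2ab\big)^2+\mu_1^2\sin^2\phi=2\mu_1^2 .$$
Writing $\psi=\arg\zeta^n$, we get
$$\mathbb E\big[(-1)^{\langle z,z'\rangle}\cos\big((\phi|z|-\psi)+\phi|z'|\big)\big]=(\sqrt2\mu_1)^n .$$
The addition formula splits the cosine into two products. One of them provides functions $u,u'$ with values in $[-1,1]$ such that
$$\mathbb E\big[(-1)^{\langle z,z'\rangle}u(z)u'(z')\big]\ge\tfrac12(\sqrt2\mu_1)^n .$$

In the protocol, Alice draws $z$ and Bob draws $z'$, and they exchange $\tilde x=x\oplus z$ and $\tilde y=y\oplus z'$. Alice then sends a sign with mean $\theta_2(-1)^{\langle z,\tilde y\rangle}u(z)$. Bob independently sends a sign with mean $\theta_2(-1)^{\langle\tilde x,z'\rangle}u'(z')$. The output is the product of these signs and $(-1)^{\langle\tilde x,\tilde y\rangle}$.

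Flipping an input bit changes the probability of a party's first message by a factor of at most $\lambda_1$. It changes the conditional probability of that party's second message by a factor of at most $\lambda_2$. So the protocol is $\epsilon$-DP. Modulo 2,
$$\langle x,y\rangle=\langle\tilde x,\tilde y\rangle+\langle z,\tilde y\rangle+\langle\tilde x,z'\rangle+\langle z,z'\rangle,$$
so the advantage is at least $\frac12\theta_2^2(\sqrt2\mu_1)^n$. Finally, $\theta_2=\Omega(\epsilon/n)$, and $\mu_1^n\ge e^{-\epsilon/2}\mu^n$ because $\frac{d}{d\epsilon}\ln\mu=\frac{\theta(1-\theta^2)}{1+\theta^2}\le1$. ∎

## 4 Tight Bounds under Approximate Privacy

When $\delta>0$, the densities in Lemma 1 are smooth only on average. We show that, for the coded inner product, their violations add just $O(\delta)$ to the advantage, with no factor depending on $n$.

**Theorem 5** *Let $n\ge1$, $0<\epsilon\le\epsilon_0$ and $\delta\in[0,1]$.*

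1. *Every Boolean function $f$ in which Alice's input has $n$ bits satisfies $\mathrm{Adv}_{\epsilon,\delta}(f)\ge c(B+\delta)$.*
2. *$\mathrm{Adv}_{\epsilon,\delta}(\mathrm{CIP}_n)\le C(B+\delta)$.*

The proof uses a comparison lemma and a version of Lemma 4 for arbitrary densities.

**Lemma 5** *Let $0\le\kappa<1$, $s>0$ and $b\ge0$. Suppose that $u$ is differentiable on $[0,1]$, that $u(0)=1$, and that*
$$(1+r\kappa)u'(r)\le s\kappa\,u(r)+bs(1+r)^{s-1}.$$
*Then $u(r)\le(1+r\kappa)^s+\frac b{1-\kappa}(1+r)^s$ on $[0,1]$.*

**Proof:** The function $\tilde u=u-\frac b{1-\kappa}(1+r)^s$ satisfies $(1+r\kappa)\tilde u'\le s\kappa\tilde u$. So $\tilde u/(1+r\kappa)^s$ is nonincreasing, and it is at most 1 at $r=0$. ∎

**Lemma 6** *Every density $p$ on $\{0,1\}^n$ satisfies*
$$\theta\sqrt{H(p)}+H(p)\le C\big(B+\nu(p)\big).$$

**Proof:** Write $\nu=\nu(p)$, $\nu_i=\mathbb Ev_i^p$ and $d_i=A_iv_i^p$. The function $d_i$ does not depend on $x_i$ and satisfies $0\le d_i\le A_ip$. All of its Fourier coefficients are at most $\nu_i$ in absolute value.

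**Bounding $N_p$.** For $T=T_{i,\sqrt r}$, these properties give
$$\|Td_i\|\le\|TA_ip\|\le\sqrt{N_p(r)},\qquad\|Td_i\|\le\nu_i(1+r)^{(n-1)/2}.$$
Apply $T$ to (2) and take squared norms:
$$\|TD_ip\|^2\le\theta^2\|TA_ip\|^2+3\nu_i(1+r)^{(n-1)/2}\sqrt{N_p(r)} .$$
Summing over $i$ as in Lemma 3,
$$(1+r\theta^2)N_p'\le n\theta^2N_p+3n\nu(1+r)^{(n-1)/2}\sqrt{N_p}.$$
Since $N_p\ge1$, Lemma 5 applies to $u=\sqrt{N_p}$, with $\kappa=\theta^2$, $s=n/2$ and $b=3\sqrt2\,\nu$. Using also $(1+r)/2\le1-\alpha+\alpha r$, we get
$$N_p(r)\le2(1+r\theta^2)^n+C\nu^2(1+r)^n\le2^n(2\mu^n+C\nu^2)(1-\alpha+\alpha r)^n. \tag{9}$$

**Bounding $\max p$.** Fix $x$, and let $u(r)=\sum_Sr^{|S|}\hat p(S)\chi_S(x)$, so that $u(0)=1$ and $u(1)=p(x)$. Apply $T_{i,r}$ to (2), evaluate at $x$, and sum over $i$. Since $T_{i,r}d_i(x)\le\nu_i(1+r)^{n-1}$, this gives
$$u'\le\theta(nu-ru')+n\nu(1+r)^{n-1}.$$
By Lemma 5 with $\kappa=\theta$, $s=n$ and $b=\nu$,
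$$2^{-n}\max p\le\xi+C\nu,\qquad\text{where }\xi=\Big(\frac{1+\theta}2\Big)^n. \tag{10}$$

**Conclusion.** We have $\mathbb E[p\,v^p]\le\nu\max p$. So Lemma 4, (9) and (10) give
$$H(p)\le C(\rho^2+\nu^2+\nu\xi).$$
Since $\rho\le\theta$ and $\nu,\xi\le1$, this implies $H(p)\le C(B+\nu)$.

For the other term, the ratio $(1+\theta)/(2\sqrt\mu)$ is bounded by a constant less than 1 when $\epsilon\le\epsilon_0$. Hence $\xi\le Cn^{-1/4}\mu^{n/2}$, and (1) gives $\theta\xi\le C\rho$. Therefore
$$\theta^2H(p)\le C(B^2+\nu^2+\nu B)\le C(B+\nu)^2 .$$
Taking square roots finishes the proof. ∎

**Proof of Theorem 5:** We prove the two claims in turn.

**Claim 1.** Theorem 3 gives advantage $cB$. For advantage $\delta$, let Alice send $x$ with probability $\delta$, in which case Bob announces $F(x,y)$. Otherwise she announces a uniform sign as the output. Changing one party's input moves the other's view by at most $\delta$ in statistical distance, so this protocol is $(\epsilon,\delta)$-DP. Use the better of the two protocols.

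**Claim 2.** Take the witness $G$ from Theorem 1. By Lemma 1, it suffices to prove that all densities $p,q$ satisfy
$$|G[p,q]|\le C\big(B+\nu(p)+\nu(q)\big). \tag{11}$$
Let $g,h$ be as in (4), and write $\nu=\nu(q)$. If $\nu=0$, then (4) and (5) give $|G[p,q]|\le C\theta\sqrt{H(p)}$, and Lemma 6 proves (11). So assume $\nu>0$. We split $h$ into a part of small variance and a part of small mass.

For $t\ge2$, let $h_t=\min\{h,t\}$. If $v_i^{h_t}(y)>0$, then $h(y^i)<t$, and so
$$v_i^{h_t}(y)=h_t(y)-\lambda h(y^i)\le\frac{h_t(y)}{h(y)}\,v_i^h(y).$$
The function $h_t$ is invariant under $\ker M$. Thus (5) gives, with the convention $0/0=0$,
$$\operatorname{Var}(h_t)\le C\big(\theta^2+\mathbb E[v^h\,h_t^2/h]\big). \tag{12}$$
Set $t_0=\max\{2,\theta^2/\nu\}$. Since $h_t^2/h\le t$ and $\mathbb Ev^h\le\nu$, inequality (12) gives
$$\operatorname{Var}(h_{t_0})\le C(\theta^2+\nu).$$

For $t\ge2$ we have $\mathbb Eh_t\le1\le t/2$, so Chebyshev's inequality gives $\Pr[h\ge t]\le4\operatorname{Var}(h_t)/t^2$. Let $t$ range over $t_0,2t_0,4t_0,\dots$. At every point where $h>0$,
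$$\sum_t\frac{h_t^2}{t\,h}=\sum_t\min\{t/h,\,h/t\}\le4 .$$
Together with (12), this yields
$$\mathbb E[h-h_{t_0}]\le\sum_tt\Pr[h\ge t]\le C\Big(\frac{\theta^2}{t_0}+\mathbb Ev^h\Big)\le C\nu .$$

Finally, by (4),
$$|G[p,q]|\le\sqrt{H(p)\operatorname{Var}(h_{t_0})}+\mathbb E[h-h_{t_0}]\le C\big(\theta\sqrt{H(p)}+\sqrt{\nu H(p)}+\nu\big).$$
Since $\sqrt{\nu H(p)}\le\nu+H(p)$, Lemma 6 gives (11). ∎
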